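# A Cube-Root Law for Estimating the Potential Impact Fraction from Group Means and Standard Deviations

Claude

*Autonomous unpublished manuscript*

**Summary.** Exposure data are often released only as means and standard deviations. Existing estimators of the potential impact fraction (PIF) from such data either assume a parametric exposure distribution or retain an approximation bias. We determine what can be achieved with neither, when $m$ groups of $n$ individuals from one population each report a mean and a standard deviation and the relative risk is $e^{\beta x}$. The rate $m^{-1/2+o(1)}$ is attainable if and only if $n=o\{(\log m)^3\}$. With means alone the condition is $n=o(\log m)$. When $n$ grows within the former range, the local minimax mean squared error is
$$
\frac1m\exp\left[\{3+o(1)\}\left\{\frac{n\beta^4\sigma^4(\text{kurtosis}-\text{skewness}^2-1)}{16}\right\}^{1/3}\right],
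$$
where $\sigma$ is the standard deviation of the exposure. An explicit estimator attains this error without a truncation bound or a smoothing parameter. We obtain the corresponding results for any number of reported moments, find the order of the logarithm of the minimax risk for all $m$ and $n$, and construct valid confidence intervals.

*Key words:* Aggregated data; Minimax risk; Pooled data; Population attributable fraction.

## 1. Introduction

The potential impact fraction is the proportion of cases that a specified change in exposure would avert. The population attributable fraction (PAF) corresponds to removing the exposure altogether (Murray et al., 2003). Both depend on the entire exposure distribution, yet analysts frequently see only its first two sample moments. Completing these moments with a parametric family can cause serious bias, and truncating that family makes the answer depend on the truncation point (Kehoe et al., 2012; Chan et al., 2022).

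Chan et al. (2022) proposed two nonparametric alternatives. Their empirical method is consistent and asymptotically normal, but it needs individual records. Their approximate method needs only a mean and a variance, but it is a second-order Taylor approximation and is in general inconsistent. How much of this difference is forced by aggregation itself?

One mean and one variance do not determine the PIF. However, when a sample is reported in many groups, the way the summaries vary between groups carries further information. The closest earlier work concerns groups that report only a sum, as in pooled assays (Weinberg and Umbach, 1999). Linton and Whang (2002), Meister (2007), Delaigle and Zhou (2015), and Duval and Kappus (2017) estimate a density or regression function by taking a root of the empirical characteristic function, with the group size fixed. Duval and Kappus point out that the density is lost as the groups become large. Duval (2014) proves impossibility results of this kind for compound Poisson increments whose length grows polynomially with the observation horizon. To our knowledge, earlier work does not determine what reported standard deviations add, or how the optimal error grows with group size when they are available.

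We answer both questions for the PIF. With $k\ge2$ reported moments, aggregation multiplies the optimal error by $\exp[\{c+o(1)\}n^{1/(2k-1)}]$, and we identify $c$. Section 2 sets out the model, Section 3 gives the estimator and three theorems, and Section 4 evaluates the constants in an example. All proofs are in the Appendix.

## 2. Background

### 2.1 Potential impact fraction and aggregated data

Let the exposure $X\ge0$ have distribution $P$, and write $\mu(b)=\mathbb E e^{bX}$. We take the relative risk $e^{\beta x}$ with $\beta>0$, and the counterfactual exposure $\gamma X$ with $0\le\gamma<1$. Then
$$
\mathrm{PIF}=1-\frac{\mu(\gamma\beta)}{\mu(\beta)},
$$
and $\gamma=0$ gives the PAF. We treat $\beta$ as known until Section 3.4.

Let $X_{il}$, for $i\le m$ and $l\le n$, be independent draws from $P$. Group $i$ reports only
$$
S_i^{(a)}=\sum_{l=1}^n X_{il}^a,\qquad a=1,\dots,k.
$$
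Thus $k=1$ gives the group means, and $k=2$ is equivalent to the means and standard deviations. We set $S_i^{(0)}=n$ and $p=2k-1$.

Fix $\lambda>2\beta$ and $K>1$, and let
$$
\mathcal P=\mathcal P(\lambda,K)=\{P:\ P(X>x)\le Ke^{-\lambda x}\text{ for all }x\ge0\}.
$$
Even with individual records, the sample mean of $e^{\beta X}$ has finite variance only if $\mu(2\beta)<\infty$, so this tail condition is close to the natural one. For a class $\mathcal Q$, define the minimax risk
$$
\mathcal R_{m,n}(\mathcal Q)=\inf_{\widehat{\mathrm{PIF}}}\ \sup_{P\in\mathcal Q}\{\mathbb E_P(\widehat{\mathrm{PIF}}-\mathrm{PIF})^2\}^{1/2},
$$
where the infimum is over all functions of the reported summaries.

### 2.2 Problems with existing methods

The approximate method estimates $\mu(\beta)$ by $e^{\beta\bar X}(1+\beta^2\hat\sigma^2/2)$, and its bias does not shrink as data accumulate. The root principle for pooled data gives the consistent alternative
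$$
\tilde\mu(b)=\Big(\frac1m\sum_{i=1}^m e^{bS_i^{(1)}}\Big)^{1/n}. \tag{1}
$$
For fixed $n$, the asymptotic variance of $\tilde\mu(\beta)/\mu(\beta)$ is $[\{\mu(2\beta)/\mu(\beta)^2\}^n-1]/(mn^2)$, which is exponential in $n$. This estimator makes no use of the standard deviations.

## 3. Methods

### 3.1 Series method

Let $k\ge2$, and let $q$ be a monic polynomial of degree $k$. The total $T_i=\sum_l q(X_{il})$ can be computed from the report of group $i$. Expand
$$
e^{bx}=\sum_{j\ge0}\sum_{a=0}^{k-1}c_{a,j}(b)\,x^aq(x)^j, \tag{2}
$$
with the coefficients given in (A.1). It then suffices to estimate the moments $\mathbb E\{X^aq(X)^j\}$. For $0\le a<k$, define the formal power series
$$
G_a(t)=\sum_{j\ge0}\mathbb E\{X^aq(X)^j\}\frac{t^j}{j!},\qquad
\widehat\Phi_a(t)=\frac1m\sum_{i=1}^m\frac{S_i^{(a)}}{n}e^{tT_i}.
$$
The series $G_a$ need not converge for any $t\ne0$. Coefficient by coefficient, $\mathbb E\widehat\Phi_a=G_aG_0^{n-1}$. We therefore put
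$$
\widehat G_a=\widehat\Phi_a\,\widehat\Phi_0^{\,1/n-1},\qquad
\hat\mu(b)=\sum_{j\le J}\sum_{a=0}^{k-1}j!\,c_{a,j}(b)\,[t^j]\widehat G_a, \tag{3}
$$
where $[t^j]$ extracts a coefficient. The *series estimator* of the PIF is $1-\hat\mu(\gamma\beta)/\max\{1,\hat\mu(\beta)\}$, clipped to $[0,1]$. Unless stated otherwise, $J=\infty$. The sum in (3) converges for every data set.

For $k=2$ and $q(x)=(x-x_0)^2$, equation (2) is the Taylor series about $x_0$. Taking $x_0=\bar X$ and stopping at the quadratic term recovers the approximate method. Equation (3) supplies the remaining terms from the variation between groups.

The best choice of $q$ attains
$$
v(P)=\min_{q\text{ monic of degree }k}\mathrm{Var}_P\,q(X).
$$
For $k=2$, the best centre is $x_0=\mathbb EX+\sigma\cdot\text{skewness}/2$, and
$$
v(P)=\sigma^4(\text{kurtosis}-\text{skewness}^2-1).
$$
The *adaptive series estimator* chooses $q$ to minimize the sample variance of the $T_i$ in half of the groups, which is an ordinary least squares problem. It then evaluates (3) on the other half.

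### 3.2 The cost of aggregation

Define
$$
\Lambda_n(v)=\max_{x\ge0}\Big(\beta x-\frac{x^{2k}}{2nv}\Big)=\frac p2\Big\{nv\Big(\frac\beta k\Big)^{2k}\Big\}^{1/p}.
$$

**Theorem 1.** *Let $k\ge2$. Suppose that $P_0\in\mathcal P(\lambda,K_0)$ for some $K_0<K$, and that $P_0$ has a nonzero absolutely continuous component. Let $\mathcal N_n$ consist of the members of $\mathcal P$ within total variation distance $1/n$ of $P_0$. If $n\to\infty$ and $n=o\{(\log m)^{2k-1}\}$, then*
$$
\mathcal R_{m,n}(\mathcal N_n)=m^{-1/2}\exp\big[\{1+o(1)\}\Lambda_n\{v(P_0)\}\big]. \tag{4}
$$
*The adaptive series estimator attains (4) without knowledge of $P_0$, $\lambda$ or $K$.*

*If $P_0$ is supported on a known interval $[0,M]$, then (4) still holds when $\mathcal N_n$ is restricted to distributions on $[0,M]$, provided that $n^{1/(2k-1)}\log n=o(\log m)$.*

Squaring (4) with $k=2$ gives the formula in the Summary. The hypotheses allow an atom of unexposed individuals.

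The form of $\Lambda_n$ has an informal explanation. A rare individual with exposure $x$ contributes $e^{\beta x}$ to the target, and displaces the group summary by about $x^k/\sqrt{nv}$ standard deviations. The hardest individuals to account for have $x$ of order $n^{1/p}$. One might therefore expect a known upper bound on exposure to remove the difficulty. The last part of the theorem shows that it does not change even the leading constant.

### 3.3 How large can the groups be?

**Theorem 2.** *(a) Let $k\ge1$ and $m\to\infty$, with $n=n(m)$ arbitrary. Then*
$$
\mathcal R_{m,n}(\mathcal P)=m^{-1/2+o(1)}\quad\text{if and only if}\quad n=o\{(\log m)^{2k-1}\}.
$$

*(b) Let $k\ge2$. There are constants $c,C>0$, depending only on $k,\beta,\gamma,\lambda,K$, such that for all $m\ge3$ and $n\ge1$,*
$$
ce^{-C\ell}\le\mathcal R_{m,n}(\mathcal P)\le Ce^{-c\ell},\qquad
\ell=\frac{\log m}{\log\{e+n/(\log m)^{2k-1}\}}.
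$$
*The series estimator with $J$ a small multiple of $\ell$ attains the upper bound.*

With means and standard deviations, an error polynomially small in $m$ is thus possible exactly when $n=O\{(\log m)^3\}$. Uniformly consistent estimation is possible exactly when $\log m/\log(e+n)\to\infty$. The necessity of this last condition parallels the impossibility results of Duval (2014).

### 3.4 Confidence intervals

In practice $\beta$ is estimated in a separate study. Let $\widehat{\mathrm{PIF}}(b)$ denote the series estimator computed with coefficient $b$. Define the influence value of group $i$ as the derivative of $\widehat{\mathrm{PIF}}(\hat\beta)$ when the empirical distribution of the groups is moved toward group $i$. Let $\widehat V$ be the sample variance of these $m$ values.

**Theorem 3.** *Fix $k\ge2$, a polynomial $q$, and a nondegenerate $P\in\mathcal P$. Let $m\to\infty$ with $n=o\{(\log m)^{2k-1}\}$, where $n$ may be fixed. Suppose that $\hat\beta$ is independent of the exposure data and has standard error $\hat s$. Suppose also that $(\hat\beta-\beta)/s_m\to N(0,1)$ in distribution and $\hat s/s_m\to1$ in probability, for constants $s_m\to0$. Then*
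$$
\frac{\widehat{\mathrm{PIF}}(\hat\beta)-\mathrm{PIF}}{\{\widehat V/m+\widehat{\mathrm{PIF}}{}'(\hat\beta)^2\hat s^2\}^{1/2}}\longrightarrow N(0,1)\quad\text{in distribution.}
$$

Wald intervals, which Chan et al. (2022, Theorem 1) justified for individual records, are therefore valid for aggregated data throughout the range in Theorem 2(a).

## 4. Illustrative Example

Chan et al. (2022) fitted a Gamma distribution with shape 1.15 and scale 1.29 to daily servings of sugar-sweetened beverages in Mexico, and used $\beta=\log1.27$ for type 2 diabetes. We take this distribution as $P_0$. The tail condition holds because $2\beta=0.478<1/1.29$.

The PAF is 0.3455, whereas the second-order approximation in Section 2.2 converges to 0.335. The best centre is $x_0=2.77$ servings, well above the mean of 1.48, and $v(P_0)=13.7$. The leading exponents in the variance are as follows.

| Group size $n$ | Means only, estimator (1): $0.255\,n$ | Means and SDs, series method: $2\Lambda_n=0.42\,n^{1/3}$ |
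|---|---|---|
| 10 | 2.5 | 0.9 |
| 100 | 25.5 | 2.0 |
| 1000 | 255 | 4.2 |

These entries omit lower-order terms and are not finite-sample variances. They indicate the scale of the information contained in the standard deviations.

## 5. Discussion

Replicated means and standard deviations permit consistent estimation of the PIF, with valid confidence intervals, without a parametric exposure model. The logarithm of the cost grows only as the cube root of the group size. Reporting the skewness as well reduces this to a fifth root, and reporting the kurtosis reduces it to a seventh root. A data holder who cannot release records can use this by dividing the sample at random and publishing the moments of each part.

The main restriction is that the groups share one exposure distribution. This holds when a random sample is divided at random. It does not hold for summaries from different countries or age strata, where the results apply only within a stratum. We have also assumed a log-linear relative risk and a proportional reduction in exposure. Counterfactuals with a kink, such as a cap on consumption, are not covered. Finally, Theorem 1 identifies the leading term of the exponent. Lower-order terms and finite-sample performance remain to be studied.

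## Appendix: Proofs and Derivations

The upper bound combines the decomposition of Hoeffding (1948) with a weighted algebra of power series, a classical object (Dales, 2000). The lower bound uses moment matching, as in Lepski et al. (1999), exponential tilting (Daniels, 1954), and Le Cam's two-point method (Tsybakov, 2009, Chapter 2). The positive constants $c,C$ may change from line to line and never depend on $m$ or $n$.

### A.1 Risk of the series estimator

**Lemma 1.** *Let $k\ge2$, $\beta<B<\lambda/2$ and $\varepsilon>0$, and let the roots of $q$ have modulus at most $A$. Put $\sigma_q^2=\mathrm{Var}_P\,q(X)$ and*
$$
y=\{n(\sigma_q+\varepsilon)^2(B/k)^{2k}\}^{1/p}.
$$
*There are $C$ and $\rho<1$, uniform over such $q$, over $P\in\mathcal P$ and over $J\in[0,\infty]$, for which*
$$
\{\mathbb E(\widehat{\mathrm{PIF}}-\mathrm{PIF})^2\}^{1/2}\le C\rho^J+Cm^{-1/2}\Big(\sum_{r\le J}\frac{y^r}{r!}\Big)^{p/2}.
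$$
*For $J=\infty$, the right side is $Cm^{-1/2}e^{py/2}$.*

*Proof.* **Step 1: a norm.** For a formal series $f=\sum f_jt^j$, set
$$
w_j=w_j(B)=\frac{(B/k)^{kj}}{(j!)^{k-1}},\qquad \|f\|=\|f\|_B=\sum_j w_j|f_j|.
$$
Since $w_{i+j}\le w_iw_j$, this norm is submultiplicative. Since $k\ge2$, we have $w_j^{1/j}\to0$. If $B<B'$, then $w_j(B)\le Cw_{j+1}(B')$, so that $\|(f-f_0)/t\|_B\le C\|f\|_{B'}$. We call this the shift bound.

For a random series $Z$, let $\overline Z$ have coefficients $(\mathbb EZ_j^2)^{1/2}$. Minkowski's inequality gives $(\mathbb E\|Z\|^2)^{1/2}\le\|\overline Z\|$. If $Z$ and $Z'$ are independent, then $\overline{ZZ'}\le\overline Z\;\overline{Z'}$ coefficientwise.

**Step 2: the coefficients in (2).** Write $\{q(z)-q(x)\}/(z-x)=\sum_{a<k}x^aq_a(z)$. For large $|z|$,
$$
\frac1{z-x}=\sum_{j\ge0}\sum_{a<k}\frac{x^aq(x)^jq_a(z)}{q(z)^{j+1}}.
$$
Cauchy's formula gives (2) with
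$$
c_{a,j}(b)=\frac1{2\pi i}\oint\frac{e^{bz}q_a(z)}{q(z)^{j+1}}\,dz, \tag{A.1}
$$
over any circle enclosing the roots of $q$. For $j\ge1$, take the circle $|z|=A+kj/\beta$, on which $|q(z)|\ge(kj/\beta)^k$. This gives $|c_{a,j}(b)|\le C\{e\beta/(kj)\}^{kj}$ for all complex $|b|\le\beta$. By Stirling's formula and $\beta<B$,
$$
j!\,|c_{a,j}(b)|\le Cw_j\qquad(j\ge0,\ |b|\le\beta). \tag{A.2}
$$
Each $\widehat G_a$ is analytic near zero, so its coefficients grow at most geometrically. Hence (3) converges.

**Step 3: moments.** Put $Y=q(X)$ and choose $B'\in(B,\lambda/2)$. Then
$$
|X^aY^j|\le(X+A)^{kj+a}\le(kj+a)!\,(B')^{-kj-a}e^{B'(X+A)}.
$$
Also $(kj+a)!\le(kj+k)^kk^{kj}(j!)^k$, and $\mu(2B')$ is bounded over $\mathcal P$. Therefore
$$
w_j\{\mathbb E(X^aY^j)^2\}^{1/2}/j!\le C\rho^j \tag{A.3}
$$
for some $\rho<1$. Thus $\|\overline{X^ae^{tY}}\|_B$ and $\|G_a\|_B$ are bounded, for each $B<\lambda/2$. The shift bound gives $G_0=1+tR$ with $\|R\|\le C$. Consequently $\|1/G_0\|_B\le\sum_rw_rC^r$ is also bounded, for each $B<\lambda/2$.

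**Step 4: products.** The series $U=e^{tY}/G_0-1$ has mean-zero coefficients and begins with $(Y-\mathbb EY)t$. By Step 3 and two applications of the shift bound, $\overline U=t(\sigma_q+tR')$ with $\|R'\|\le C_1$. Since $w_iC_1^i\le C\varepsilon^i$,
$$
\|\overline U^{\,r}\|\le w_r\sum_{i=0}^r\binom ri\sigma_q^{r-i}w_iC_1^i\le Cw_r(\sigma_q+\varepsilon)^r.
$$

From here on, norms include only the coefficients with $j\le J$. The norm bounds and submultiplicativity remain valid. Let $U_l$ be the copy of $U$ for individual $l$, and expand
$$
\Pi=\prod_{l=2}^n(1+U_l)=\sum_{E\subseteq\{2,\dots,n\}}\ \prod_{l\in E}U_l.
$$
For each $j$, the coefficients of $t^j$ belonging to distinct sets $E$ are orthogonal in $L^2$. They vanish when $|E|>j$. Grouping the sets by size gives
$$
\|\overline\Pi\|\le\sum_{r\le J}\Big(\frac{n^r}{r!}\Big)^{1/2}\|\overline U^{\,r}\|
\le C\sum_{r\le J}\Big(\frac{y^r}{r!}\Big)^{p/2}
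\le C\Big(\sum_{r\le J}\frac{y^r}{r!}\Big)^{p/2}. \tag{A.4}
$$

**Step 5: taking the root.** For one group, let
$$
Z_a=\frac{S^{(a)}e^{tT}}{nG_0^n}=\frac1n\sum_{l=1}^n\frac{X_l^ae^{tY_l}}{G_0}\prod_{l'\ne l}(1+U_{l'}).
$$
By independence and Step 3, $\|\overline{Z_a}\|\le C\|\overline\Pi\|$. The series $D_a=(\widehat\Phi_a-G_aG_0^{n-1})/G_0^n$ is the centred average of $m$ independent copies of $Z_a$. Hence $D=\max_a\|D_a\|$ satisfies
$$
(\mathbb ED^2)^{1/2}\le Cm^{-1/2}\|\overline\Pi\|. \tag{A.5}
$$
Moreover, we have the exact identity
$$
\widehat G_a=(G_a+G_0D_a)(1+D_0)^{1/n-1}. \tag{A.6}
$$
The binomial coefficients with exponent $1/n-1$ have modulus at most one. On the event $D\le1/2$, it follows that $\|\widehat G_a-G_a\|\le CD$. By (A.2) and (A.3), we then have
$$
|\hat\mu(b)-\mu(b)|\le C(D+\rho^J)\qquad(|b|\le\beta).
$$
The same bound holds for the PIF, because $1\le\mu(\gamma\beta)\le\mu(\beta)\le C$. On the event $D>1/2$, the error of the clipped estimator is at most $1\le2D$. Now apply (A.4) and (A.5). ∎

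### A.2 Information in one group summary

Let $k\ge1$ and $\psi(x)=(x,\dots,x^k)^T$, and let $\Sigma(P)$ be the covariance matrix of $\psi(X)$. Fix $P_0$ as in Theorem 1 and write $v=v(P_0)$. Since $P_0$ has infinite support, $\Sigma(P_0)$ is positive definite. The last diagonal entry of its inverse is $1/v$.

Let $\mathcal L_N$ be the Legendre polynomial of degree $N\ge1$, so that $|\mathcal L_N|\le1$ on $[-1,1]$. For $W>0$, $0<\eta<1$ and $|\theta|\le1/2$, define the probability distributions
$$
F_\theta(dx)=(1-\eta)P_0(dx)+\frac\eta W1_{[0,W]}(x)\,dx+\theta h(x)\,dx,\qquad
h(x)=\frac\eta W\mathcal L_N\Big(\frac{2x}W-1\Big)1_{[0,W]}(x).
$$
Rodrigues' formula and $N$ integrations by parts give, for smooth $f$,
$$
\int fh=d\,\mathbb Ef^{(N)}(\xi),\qquad d=\frac{\eta W^NN!}{(2N+1)!},\qquad \xi/W\sim\mathrm{Beta}(N+1,N+1). \tag{A.7}
$$

**Lemma 2.** *For each $\varepsilon>0$ there are $c,C>0$, depending only on $k,P_0,\varepsilon$, with the following property. If $n\ge C$, $r\ge C$, $\eta\le c$ and $W^k\le cn$, then the Fisher information about $\theta$ in one group summary is at most*
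$$
\mathcal I=n^C\left[\Big(\frac{d\,N!}{r^N}\Big)^2\exp\Big\{\frac{(1+\varepsilon)(r+W)^{2k}}{nv}\Big\}+e^{-cn}\right]
$$
*for all $N\ge1$ and $|\theta|\le1/2$.*

*Proof.* Choose $\omega\in(0,1/5)$ such that $(1-\omega)^{-4}(1-5\omega)^{-1}\le1+\varepsilon$.

**Step 1: reduction to bounded summands.** There are compactly supported distributions $P_1,P_2$ and weights $\pi_1,\pi_2>0$ such that $P_1$ has a bounded density and
$$
P_0\ge\pi_1P_1+\pi_2P_2,\qquad \pi_2\Sigma(P_2)\succeq(1-\omega)\Sigma(P_0).
$$
Indeed, take $\pi_1P_1$ to be a sufficiently small part of the absolutely continuous component, and $\pi_2P_2$ to be the remainder restricted to a large interval.

If $\eta\le\omega$, individuals $2,\dots,n$ can be labelled independently so that label $j\in\{1,2\}$ has probability $(1-\omega)\pi_j$ and conditional distribution $P_j$. Put $\alpha_j=(1-\omega)^2\pi_j$. Except on an event of probability at most $Ce^{-cn}$, at least $\lfloor\alpha_jn\rfloor$ individuals have label $j$, for both $j$. Set
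$$
\Gamma=\alpha_1\Sigma(P_1)+\alpha_2\Sigma(P_2)\succeq(1-\omega)^3\Sigma(P_0),\qquad \phi=\Gamma^{-1/2}\psi.
$$
Let $V$ be the centred sum of $\phi(X_l)$ over the first $\lfloor\alpha_jn\rfloor$ individuals of each label. Its distribution does not depend on $\theta,\eta,N,W$, and $\mathrm{Cov}(V)/n$ tends to the identity matrix.

The individual score $\zeta=h\,dx/dF_\theta$ vanishes outside $[0,W]$ and satisfies $|\zeta|\le2$. By symmetry, the score of the group summary $S$ is $n\mathbb E\{\zeta(X_1)\mid S\}$. Conditioning also on the labels, and on those individuals among $2,\dots,n$ who are not used in $V$, can only increase its second moment. The information is therefore at most
$$
n^2\Big(\mathbb E\big[\mathbb E\{\zeta(X_1)\mid\phi(X_1)+V\}^2\big]+Ce^{-cn}\Big). \tag{A.8}
$$

**Step 2: the distribution of $V$.** Let $\mathcal M(z)=\mathbb Ee^{z\cdot V}$ for $z=a+ib\in\mathbb C^k$, with the bilinear dot product. Taylor expansion of the two cumulant generating functions gives a $\rho\in(0,1)$ such that, for large $n$,
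$$
|\log\mathcal M(z)-n\,z\cdot z/2|\le\omega n|z|^2/2\qquad(|z|\le2\rho). \tag{A.9}
$$
We also have, for some $c_1>0$,
$$
\int_{|b|>\rho}|\mathcal M(a+ib)/\mathcal M(a)|\,db\le Ce^{-c_1n}\qquad(|a|\le\rho). \tag{A.10}
$$

To prove (A.10), note that the map $(x_1,\dots,x_k)\mapsto\sum_j\psi(x_j)$ is at most $k!$-to-one. Its Jacobian is a constant multiple of $\prod_{i<j}(x_i-x_j)$, and a small negative power of the modulus of this product is locally integrable. Thus, under $P_1$, a sum of $k$ copies of $\phi(X)$ has a density in $L^{1+\nu}$ for some $\nu\in(0,1]$. This bound is uniform over exponential tilts with $|a|\le1$. By the Hausdorff–Young inequality, a fixed power of the tilted characteristic function has uniformly bounded $L^1$ norm. The tilted densities form a compact subset of $L^1$, so by the Riemann–Lebesgue lemma the moduli of these characteristic functions are bounded away from one on $|b|\ge\rho$. Since $V$ has $\lfloor\alpha_1n\rfloor$ summands from $P_1$, (A.10) follows.

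Now let $|s|\le\rho n/4$. By (A.9), the function $a\cdot s-\log\mathcal M(a)$ is negative on $|a|=\rho$, so it has an interior maximum on the ball $|a|\le\rho$. That maximum is at most $|s|^2/\{2(1-\omega)n\}$. Under the maximizing tilt, $V$ has mean $s$ and is a sum of bounded independent vectors, with covariance of order $n$ in every direction. If $\rho$ was chosen small, its characteristic function is bounded in modulus by $e^{-cn|b|^2}$ on $|b|\le\rho$, and (A.10) applies elsewhere. Fourier inversion, with $b$ rescaled by $\sqrt n$, and dominated convergence show that the tilted density at $s$ is at least $cn^{-k/2}$, uniformly in the tilt. Undoing the tilt, the density $g$ of $V$ satisfies
$$
g(s)\ge cn^{-k/2}\exp\Big\{-\frac{|s|^2}{2(1-\omega)n}\Big\}. \tag{A.11}
$$
With probability at least $\pi_1/2$, $X_1$ lies in the fixed compact support of $P_1$. Hence the density $\tilde g$ of $\phi(X_1)+V$ also satisfies (A.11) for $|s|\le\rho n/8$, with a smaller $c$.

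**Step 3: a weighted Plancherel bound.** Fix $\delta\le\rho/16$ with $\delta^2\le c_1$. The hypotheses on $W$ and $n$ ensure that $|\phi|\le\delta n/2$ on $[0,W]$. By Jensen's and Hoeffding's inequalities, the event $|\phi(X_1)+V|>\delta n$ contributes at most $4\Pr(|V|>\delta n/2)\le Ce^{-cn}$ to the expectation in (A.8). The remaining contribution is
$$
\int_{|s|\le\delta n}\frac{u(s)^2}{\tilde g(s)}\,ds,\qquad u(s)=\int g\{s-\phi(x)\}h(x)\,dx.
$$
The Laplace transform of $u$ is $H(z)\mathcal M(z)$, where $H(z)=\int e^{z\cdot\phi(x)}h(x)\,dx$.

Cover the region of integration by $Cn^k$ unit balls with centres $|s_0|\le\delta n$. For one such ball, put $a=s_0/(2n)$. On this ball,
$$
1/\tilde g(s)\le Cn^{k/2}e^{(2+4\omega)n|a|^2},\qquad e^{2a\cdot s}\ge ce^{4n|a|^2}.
$$
Plancherel's identity, applied to $u(s)e^{a\cdot s}$, therefore bounds the integral over the ball by
$$
Cn^{k/2}e^{-(2-4\omega)n|a|^2}\int_{\mathbb R^k}|H(a+ib)|^2|\mathcal M(a+ib)|^2\,db. \tag{A.12}
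$$
Since $\int|h|\le1$, we have $|H(a+ib)|^2\le e^{\delta^2n/2}$. By (A.9) and (A.10), the part of (A.12) with $|b|>\rho$ is at most $Cn^{k/2}e^{-c_1n/2}$. By (A.9), the part with $|b|\le\rho$ is at most
$$
Cn^{k/2}\sup_{z\in\mathbb C^k}|H(z)|^2e^{-(1-5\omega)n|z|^2}.
$$

Apply (A.7) to $f=e^{z\cdot\phi}$, and use Cauchy's estimate on the circle of radius $r$ about $\xi$. This gives
$$
|H(z)|\le d\,N!\,r^{-N}e^{|z|\Psi},\qquad \Psi=\max_{w\in\mathbb C,\ |w|\le r+W}|\phi(w)|.
$$
The supremum is thus at most $(d\,N!\,r^{-N})^2\exp[\Psi^2/\{(1-5\omega)n\}]$. For large $r$ the last coordinate of $\psi$ dominates, so $\Psi^2\le(1-\omega)^{-4}(r+W)^{2k}/v$. Summing over the balls and substituting in (A.8) proves the lemma. ∎

**A two-point bound.** Suppose in addition that $\eta e^{\lambda W}\le K-K_0$. Then every $F_\theta$ belongs to $\mathcal P$ and is within total variation distance $\eta$ of $P_0$. Put
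$$
\Delta=d\beta^N\ge\frac\eta{3N}\Big(\frac{\beta W}{3N}\Big)^N. \tag{A.13}
$$
By (A.7), moving from $F_0$ to $F_\theta$, with $\theta>0$, increases $\mu(\beta)$ by $\theta\Delta\,\mathbb Ee^{\beta\xi}\ge\theta\Delta$. It increases $\mu(\gamma\beta)$ by at most $\gamma^N$ times as much. Both means stay in $[1,C]$. Hence, for $N$ at least a constant $N_0$, the PIF increases by at least $c\theta\Delta$.

Take $\theta=\min\{1/2,(m\mathcal I)^{-1/2}\}$. The squared Hellinger distance between the two distributions of a summary is at most $\theta^2\mathcal I/4\le1/(4m)$. The total variation distance between the two distributions of the data is then at most $1/2$. By Le Cam's method, any class $\mathcal Q$ containing the $F_\theta$ satisfies
$$
\mathcal R_{m,n}(\mathcal Q)\ge c\min\left[\Delta,\ \ \frac{\Delta e^{cn}}{m^{1/2}n^C},\ \ \frac{(\beta r)^N}{m^{1/2}n^CN!}\exp\Big\{-\frac{(1+\varepsilon)(r+W)^{2k}}{2nv}\Big\}\right]. \tag{A.14}
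$$

### A.3 Proof of Theorem 1

*Upper bound.* The tail condition gives uniform integrability of every power of $X$. Thus $\Sigma(P)\to\Sigma(P_0)$ uniformly over $\mathcal N_n$. The centred summaries divided by $\sqrt n$ have uniformly bounded fourth moments, so their sample covariance estimates $\Sigma(P)$ with mean squared error at most $C/m$.

Normalize $q$ to have constant term zero. The least squares coefficients are continuous at the positive definite matrix $\Sigma(P_0)$. Hence, for fixed $\varepsilon>0$ and large $n$, the selected $q$ has bounded roots and $\sigma_q^2\le v+\varepsilon$, except on an event of probability at most $C/m$. That event adds at most $C/m$ to the mean squared error.

Outside that event, apply Lemma 1 conditionally on the first half of the groups, with $J=\infty$ and $B=\beta+\varepsilon$. Letting $\varepsilon\downarrow0$ gives the upper bound in (4).

*Lower bound.* In (A.14), take
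$$
r=(\beta nv/k)^{1/p},\qquad N=\lceil\beta r\rceil,\qquad W=\varepsilon r,\qquad \eta=e^{-\lambda W}/n.
$$
Because $k\ge2$, we have $W^k=o(n)$. All the conditions hold for large $n$, and $F_\theta\in\mathcal N_n$. By Stirling's formula, the third term of (A.14) is
$$
m^{-1/2}\exp\Big\{\beta r-(1+\varepsilon)^{2k+1}\frac{r^{2k}}{2nv}-O(\log n)\Big\}. \tag{A.15}
$$
By (A.13), $\Delta\ge e^{-Cr}$. Since $r=o(\log m)$ and $r=o(n)$, the first two terms of (A.14) eventually exceed (A.15). Our $r$ is the maximizer in the definition of $\Lambda_n(v)$, so letting $\varepsilon\downarrow0$ proves (4).

*Bounded exposure.* Keep $r$ and $N$, but take $W=M$ and $\eta=e^{-\lambda M}/n$. Every $F_\theta$ is now supported on $[0,M]$. The third term of (A.14) is still at least (A.15), while $\Delta\ge e^{-Cr\log n}$. Since $r\log n$ is both $o(\log m)$ and $o(n)$, the same conclusion follows. ∎

### A.4 Proof of Theorem 2

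Write $L=\log m\ge1$ and $\tau=n/L^p$, so that $\ell=L/\log(e+\tau)\le L$.

*Upper bound in (a).* For $k\ge2$, Lemma 1 with $q(x)=x^k$ gives $\mathcal R_{m,n}(\mathcal P)\le Cm^{-1/2}\exp(Cn^{1/p})$. For $k=1$, estimator (1) gives the same bound, because $|x^{1/n}-1|\le|x-1|$ for $x\ge0$ and $\mathbb Ee^{2\beta S^{(1)}}\le C^n$. The bound is $m^{-1/2+o(1)}$ when $\tau\to0$.

*Upper bound in (b).* Use Lemma 1 with $q(x)=x^k$ and $J=\delta\ell$, where $0<\delta<1$. Then $y\le CL\tau^{1/p}$. With $s=J/(J+y)$,
$$
\sum_{r\le J}\frac{y^r}{r!}\le s^{-J}e^{sy}\le\{e(1+y/J)\}^J\le\exp[C\delta\{1+\log(1/\delta)\}L].
$$
For small fixed $\delta$, the risk is at most $C(\rho^{\delta\ell}+m^{-1/4})\le Ce^{-c\ell}$.

For the lower bounds, let $k\ge1$ and let $P_0$ be exponential with rate $\lambda$, so that $K_0=1$. Take $\varepsilon=1$ and $\eta=\eta_0e^{-\lambda W}$, with $\eta_0$ a small constant. The Fisher information in a group never exceeds $4n$. The two-point argument with $N=N_0$ and $W=1$ therefore gives
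$$
\mathcal R_{m,n}(\mathcal P)\ge c(mn)^{-1/2}. \tag{A.16}
$$
This completes the "if" part of (a).

*Lower bound in (b), for every $k\ge1$.* Let $A$ be a large constant. If $\tau\le A$, then $\ell\ge cL$ and (A.16) suffices. If $\tau>A$, take
$$
N=N_1+\lceil8k\ell\rceil,\qquad W=N,\qquad r=(nN)^{1/(2k)},
$$
where $N_1\ge N_0$ is a constant chosen before $A$. Put $Q=n/N^p$. Since $N\le CL$, we have $Q\ge(e+\tau)^{1/2}$ for large $A$. In particular, $W\le r$ and $W^k\le n/Q$, and the conditions of (A.14) hold.

We now use
$$
N!\le N^N,\qquad r/N=Q^{1/(2k)},\qquad (r+W)^{2k}\le4^knN,\qquad n\le Qe^{pN}.
$$
They show that the third term of (A.14) is at least $m^{-1/2}Q^{N/(2k)-C}e^{-CN}$, with $C$ independent of $N_1$ and $A$. Choosing $N_1\ge4kC$ and then $A$ large makes this at least
$$
m^{-1/2}Q^{N/(8k)}\ge m^{-1/2}(e+\tau)^{\ell/2}=1.
$$
The second term of (A.14) is at least $\Delta$, because $n\ge AL$. Finally, (A.13) gives $\Delta\ge e^{-CN}$. Hence $\mathcal R_{m,n}(\mathcal P)\ge ce^{-C\ell}$.

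*The "only if" part of (a).* Suppose that $\tau\ge\tau_0>0$ along a subsequence. If $\tau$ exceeds a sufficiently large constant, the bound just proved gives $\mathcal R_{m,n}(\mathcal P)\ge cm^{-1/4}$.

Otherwise $\log n=O(\log L)$. Take $r=W=\delta L$ and $N=\lceil\beta r\rceil$. Then $W^k\le\delta^kn/\tau_0$, so (A.14) applies for small $\delta$ and large $m$. Its three terms are at least
$$
m^{-C\delta},\qquad m^{-1/2+c\tau_0-C\delta-o(1)},\qquad m^{-1/2+\beta\delta-C\delta^{2k}/\tau_0-o(1)},
$$
with $c,C$ independent of $\delta$. For small fixed $\delta$, all three eventually exceed $m^{-1/2+\beta\delta/2}$. The risk is therefore not $m^{-1/2+o(1)}$. ∎

### A.5 Proof of Theorem 3

Choose $\nu\in(2,4]$ and $\beta<\beta_+<B<\lambda/\nu$. We use the proof of Lemma 1 with $\beta_+$ in place of $\beta$ and $J=\infty$. Since $\exp(Cn^{1/p})=m^{o(1)}$, equation (A.5) gives $D=O_P(m^{-1/2+o(1)})$. The maximum and the clipping in the estimator are inactive with probability tending to one, because $P$ is nondegenerate.

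*Linearization.* For one group, define
$$
A(b)=\sum_{j,a}j!\,c_{a,j}(b)\,[t^j]\{G_0Z_a+(1/n-1)G_aZ_0\},\qquad
I=\frac{\mu(\gamma\beta)}{\mu(\beta)^2}A(\beta)-\frac{A(\gamma\beta)}{\mu(\beta)}.
$$
Expanding (A.6), with a remainder of norm $O(D^2)$, gives
$$
\widehat{\mathrm{PIF}}(\beta)-\mathrm{PIF}=\frac1m\sum_{i=1}^m(I_i-\mathbb EI)+O_P(m^{-1+o(1)}). \tag{A.17}
$$
From the product form of $Z_a$,
$$
\mathbb E\{G_0Z_a+(1/n-1)G_aZ_0\mid X_1\}=X_1^ae^{tq(X_1)}/n.
$$
Thus $\mathbb E\{A(b)\mid X_1\}=e^{bX_1}/n$. Projecting $I$ onto sums of functions of single individuals gives
$$
\mathrm{Var}\,I\ge\frac1n\mathrm{Var}\Big\{\frac{\mu(\gamma\beta)}{\mu(\beta)^2}e^{\beta X}-\frac{e^{\gamma\beta X}}{\mu(\beta)}\Big\}\ge\frac cn.
$$
The last variance is positive because the expression in braces has mean zero and vanishes at only one value of $X$. The remainder in (A.17) is therefore negligible.

*Normality.* Martingale differences satisfy $\|\sum d_l\|_{L^\nu}^2\le(\nu-1)\sum\|d_l\|_{L^\nu}^2$ (Rio, 2009). Repeat Steps 3–5 of Lemma 1 in $L^\nu$. In place of orthogonality, apply this inequality successively to the largest, second largest, and subsequent indices of the sets $E$. This multiplies the $r$th term of (A.4) by $(\nu-1)^{r/2}$, and replaces $\sigma_q$ by a bounded $L^\nu$ norm. Consequently,
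$$
\|I\|_{L^\nu}\le C\exp(Cn^{1/p})=m^{o(1)}.
$$
The standardized $\nu$th moment of $I$ is thus $m^{o(1)}$. Lyapunov's theorem applies to (A.17). By the von Bahr–Esseen inequality with exponent $\nu/2$, the sample variance of the $I_i$ divided by $\mathrm{Var}\,I$ tends to one in probability.

*Estimation of $\beta$.* The convergence of $\hat\mu$ is uniform on the complex disc $|b|\le\beta_+$, so its derivatives converge uniformly on smaller discs. Hence
$$
\widehat{\mathrm{PIF}}(\hat\beta)-\widehat{\mathrm{PIF}}(\beta)=\{\mathrm{PIF}'(\beta)+o_P(1)\}(\hat\beta-\beta).
$$
Here $\mathrm{PIF}'(\beta)>0$, because $(\log\mu)'$ is positive and increasing. By independence, the total error is asymptotically normal with standard deviation
$$
e_m=\{\mathrm{Var}\,I/m+\mathrm{PIF}'(\beta)^2s_m^2\}^{1/2}\ge c\{(mn)^{-1/2}+s_m\}.
$$

*The estimated variance.* Differentiating (3) shows that, up to a constant common to all groups, the influence values are the $I_i$ with $(G_a,Z_a,\mu,\beta)$ replaced by $(\widehat G_a,Z_a/(1+D_0),\hat\mu,\hat\beta)$. By (A.2), Cauchy's estimate in $b$, and submultiplicativity, this replacement changes $I_i$ by at most
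$$
C(D+|\hat\beta-\beta|)\sum_a\|Z_{a,i}\|,
$$
simultaneously for all $i$, with probability tending to one. The root mean square of these changes is $O_P\{(m^{-1/2}+s_m)m^{o(1)}\}$, which is $o_P(m^{1/2}e_m)$. The denominator in Theorem 3 is therefore $e_m\{1+o_P(1)\}$, and Slutsky's theorem completes the proof. ∎
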